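# A multilevel interior-point algorithm for $P_*(\kappa)$-linear complementarity problems, with nearly linear cost at bounded width and handicap

Claude

*Autonomous unpublished manuscript*

**Abstract.** We propose a deterministic large-update interior-point algorithm for the $P_*(\kappa)$-Linear Complementarity Problem (LCP). Suppose that the matrix is given by a staircase description of width $r$ and that a strictly feasible point in a wide neighborhood of the central path is known. Then the algorithm reduces the complementarity gap by a factor $\epsilon$ in $\widetilde O(\sqrt{1+2\kappa}\;n\,r^{3/2}\log\frac1\epsilon)$ exact arithmetic operations, using fast matrix multiplication. Every matrix has such a description with $r=n$. A matrix given with a tree decomposition of width $k$, plus a factored matrix of rank $k$, has one with $r=O(k\log n)$. For fixed $k$, the cost is thus nearly linear in $n\sqrt{1+2\kappa}$. For arbitrary $P_*(\kappa)$-matrices, the algorithm takes $\widetilde O(\sqrt{(1+2\kappa)n}\log\frac1\epsilon)$ iterations.

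*Keywords:* kernel function, linear complementarity problem, large-update methods, handicap, treewidth.

*AMS Subject Classification:* 65K05, 90C33, 90C51.

## 1 Introduction

Interior Point Methods (IPMs) have been central to optimization since Karmarkar's work [14] on Linear Optimization (LO). Kojima et al. [15] carried them beyond convex problems, to a class of instances of the LCP

$$s=Mx+q,\qquad xs=0,\qquad x,s\ge0. \tag{1}$$

Here $M\in\mathbb R^{n\times n}$, $q\in\mathbb R^n$, and $xs$ is the componentwise product.

**Definition 1.** Let $\kappa\ge0$. We call $M$ a $P_*(\kappa)$-matrix if

$$x^TMx\ge-4\kappa\sum_{i=1}^n\max\{x_i(Mx)_i,0\}\qquad\text{for all }x\in\mathbb R^n.$$

The least such $\kappa$ is the *handicap* of $M$.

**Lemma 1** (Lemma 4.1 in [15])**.** *Let $M$ be a $P_*(\kappa)$-matrix, let $D_1,D_2$ be positive diagonal matrices, and let $g\in\mathbb R^n$. Then the system $\Delta s=M\Delta x$, $D_1\Delta x+D_2\Delta s=g$ has a unique solution.*

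Large-update methods based on kernel functions were developed by Peng et al. [20] and Bai et al. [1], and were analyzed for $P_*(\kappa)$-LCPs by Lesaja and Roos [18]. Our starting point is the paper of Fathi-Hafshejani, Mansouri and Peyghami [8]. With a trigonometric kernel function, they obtain the iteration bound

$$O\Big((1+2\kappa)\sqrt n\,\log n\,\log\frac n\epsilon\Big). \tag{2}$$

Two recent papers improve the dependence on the handicap. E.-Nagy and Végh [7] replace it by its best value under row scaling. Ma, Végh and Vladu [19] show that

$$O\big(\min\{(1+\kappa)\sqrt n,\ \sqrt{1+\kappa}\;n^{9/8}\}\big) \tag{3}$$

Newton steps reduce the gap by a constant factor. Each step counted in (2) or (3) updates all variables. Even for a banded matrix, the resulting cost bounds therefore grow at least like $n^{3/2}$.

For convex problems, the factor $\sqrt n$ can be removed from the total cost. For dense LO, see Cohen, Lee and Song [4] and Jiang, Kyng and Zöcklein [13]. The latter reach expected time $n^{\omega+o(1)}$ per digit, where $\omega$ is the exponent of matrix multiplication. The closest work to ours is that of Dong, Lee and Ye [6], who solve LO problems of treewidth $k$ in time $\widetilde O(nk^2)$ per digit. This was lowered to $\widetilde O(nk^{(\omega+1)/2})$ and extended to convex quadratic problems in [10, 11]. These algorithms are randomized, and their analyses use convexity.

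In this paper we obtain a bound of this kind for $P_*(\kappa)$-LCPs, with square-root dependence on the handicap. We measure the structure of $M$ as follows. Put $J=\{1,\dots,n\}$ and

$$L=\{(\Delta x,\Delta s)\in\mathbb R^{2n}:\ \Delta s=M\Delta x\}.$$

**Definition 2.** Let $1\le r\le n$. A *staircase description of width $r$* of $M$ consists of a partition of $J$ into $N_0=\lceil n/r\rceil$ blocks $J_b$ of size at most $r$, and matrices $A_b$ with at most $4r$ rows, such that $(\Delta x,\Delta s)\in L$ if and only if

$$A_b\,(\Delta x_{J_b};\ \Delta s_{J_b};\ \eta_{b-1};\ \eta_b)=0,\qquad b=1,\dots,N_0, \tag{4}$$

for some vectors $\eta_b$. These *links* have prescribed dimensions at most $r$, and $\eta_0,\eta_{N_0}$ have dimension zero.

Every matrix has such a description with $r=n$. Banded matrices, matrices of small treewidth, and their low-rank perturbations have descriptions of small width (Lemma 2).

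Our main result is Theorem 2. Given such a description and a strictly feasible point with $\mu^0/2\le x_i^0s_i^0\le2\mu^0$ for all $i$, our algorithm finds a feasible point with $x^Ts\le\epsilon$ in

$$\widetilde O\Big(\sqrt{1+2\kappa}\;n\,r^{3/2}\log\frac{2n\mu^0}{\epsilon}\Big) \tag{5}$$

arithmetic operations. Up to logarithmic factors, this compares with earlier work as follows.

- For fixed $r$, the cost $\min\{(1+\kappa)n^{3/2},\sqrt{1+\kappa}\,n^{17/8}\}$ obtained from (3) becomes $\sqrt{1+\kappa}\;n$.
- For every $r$, including $r=n$, the bound (5) is no larger than the cost of merely reading the matrices $A_b$ once in each step counted by (3).
- For $\kappa=0$ and treewidth $k$, the algorithm is deterministic and the exponent of $k$ is $3/2$. The bounds in [10, 11], whose input graphs and stopping criteria differ somewhat from ours, reach this exponent only if $\omega=2$.

Several ingredients are borrowed. Projected gradient directions for the LCP go back to Kojima, Megiddo and Ye [16]. Our kernel function is a multiple of a self-regular function from [20], and it plays the role of the hyperbolic cosine potential in [4]. The linear algebra is nested dissection [9], which also underlies [6]. We update weights partially, as in [14], by the dyadic rule of [6, 17].

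The new ingredient is a multilevel descent scheme. Each step moves in a subspace of dimension $O(r)$ attached to a node of a binary tree, and its effect is passed down the tree only when necessary. One quadratic term per node is added to a model of the proximity function, so that passing information down also decreases the model. No sketching is needed.

Section 2 recalls the central path and constructs the tree. Section 3 studies the kernel function. Section 4 presents the algorithm and estimates the decrease in one step. Sections 5 and 6 bound the numbers of iterations and arithmetic operations. Section 7 contains concluding remarks.

We write $\bar\kappa=1+2\kappa$ and $z=(x,s)$. The coordinates $j=i$ and $j=n+i$ form the *pair* $i=i(j)$. The all-one vector is $\mathbf e$, and $\|\cdot\|$ is the Euclidean norm. For a positive diagonal matrix $W$ with entries $W_j$, we put $\|d\|_W^2=d^TWd$. The symbol $\widetilde O$ hides a fixed power of $\log(2n\bar\kappa)$. An operation is an exact addition, subtraction, multiplication, division, square root or comparison of real numbers. Products, inverses, and bases of kernels and ranges of matrices of order $m$ can be computed in $O(m^{5/2})$ operations [3, 5, 12].

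## 2 Central path and staircase matrices

Throughout, $M$ is a $P_*(\kappa)$-matrix. The central path consists of the positive solutions of $s=Mx+q$, $xs=\mu\mathbf e$, for $\mu>0$. As in [8], we start near this path. We assume that we are given $(x^0,s^0)>0$ and $\mu^0>0$ with

$$s^0=Mx^0+q,\qquad \tfrac12\mu^0\le x_i^0s_i^0\le2\mu^0\quad(i\in J). \tag{6}$$

Corollary 3 replaces this assumption by a bound on a solution.

The graph of a matrix $M_0$ joins $i\ne l$ whenever $(M_0)_{il}\ne0$ or $(M_0)_{li}\ne0$. The ordering in the next proof is standard; see [2].

**Lemma 2.** *Let $1\le k\le n$ and $M=M_0+UV^T$, where $U,V\in\mathbb R^{n\times k}$. Suppose that we are given $U$, $V$, the nonzero entries of $M_0$, and a tree decomposition of its graph with width at most $k$ and $O(n)$ bags. Then a staircase description of $M$ of width $r=O(k\log 2n)$ can be computed in $O(nr^{3/2})$ operations.*

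*Proof.* Put $k'=(k+1)(1+\lfloor\log_2n\rfloor)$ and $r=2k'+2k$. If $r\ge n$, form $M$ and use the description of width $n$.

Otherwise, choose a bag whose removal leaves components with at most half of the vertices. List its vertices first, and then list the components one after another, each ordered recursively. This costs $O(nk\log2n)$. Cut the list into consecutive blocks of size $r$, the last possibly shorter.

Let $O_b$ be the set of vertices in $J_1\cup\dots\cup J_b$ with a neighbor in a later block. Each such vertex belongs to the separator of a recursive part that straddles the cut. These parts are nested, so $|O_b|\le k'$.

Put $t=V^T\Delta x$. The link $\eta_b$ contains $t$, the contribution of the first $b$ blocks to $V^T\Delta x$, and, for each $i\in O_b$, the two numbers

$$\Delta x_i,\qquad \Delta s_i-(Ut)_i-\sum_{l\in J_1\cup\dots\cup J_b}(M_0)_{il}\Delta x_l .$$

The equations of block $b$ copy or update these quantities. For $i\in(O_{b-1}\cup J_b)\setminus O_b$, they require the second number to vanish. The last block also equates $t$ with the completed sum. There are at most $2r$ equations per block, and together they say that $\Delta s=M\Delta x$. □

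Now fix a staircase description. Append empty blocks until their number $N$ is the least power of two with $N\ge\max\{2,N_0\}$. Then

$$N\le\min\{2n,\,4n/r\}. \tag{7}$$

Place the blocks, in order, at the leaves of a complete binary tree with $\ell=1+\log_2N\ge2$ levels. An inner node $u$ has children $u',u''$. We write $t\prec u$ if $t$ is a proper descendant of $u$, and $t\preceq u$ if equality is allowed. Let $\mathbb R^u\subseteq\mathbb R^{2n}$ be the space of vectors supported on the pairs in the blocks below $u$. The coordinate projection of $d$ onto $\mathbb R^u$ is denoted by $d|_u$.

We attach to each node a subspace $\mathcal U_u\subseteq\mathbb R^u$ and a surjective linear map $P_u:\mathcal U_u\to\mathbb R^{r_u}$. At a leaf, $\mathcal U_u=\mathbb R^u$ and $P_u$ lists the coordinates of the block. At an inner node we use a matrix $(C_u\ B_u)$ of full column rank, where $C_u$ has $r_u$ columns. The space $\mathcal U_u$ consists of all $d'+d''\in\mathcal U_{u'}\oplus\mathcal U_{u''}$ such that

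$$(P_{u'}d';\,P_{u''}d'')=C_um+B_um_0 \tag{8}$$

for some $m,m_0$, and we set $P_u(d'+d'')=m$. With $\mathcal K_u=\ker P_u$, we have

$$\mathcal K_{u'}\oplus\mathcal K_{u''}\subseteq\mathcal K_u\subseteq\mathcal U_u\subseteq\mathcal U_{u'}\oplus\mathcal U_{u''}. \tag{9}$$

**Lemma 3.** *In $O(nr^{3/2})$ operations, one can compute matrices $C_u,B_u$ such that $r_u\le2r$ for all $u$ and $\mathcal K_{\rm root}=\mathcal U_{\rm root}=L$.*

*Proof.* Working upward, we also construct subspaces $\mathcal R_u$ with the following property. A vector $d\in\mathbb R^u$ and outer links $\eta,\eta'$ satisfy the equations (4) below $u$, for some choice of the inner links, if and only if

$$d\in\mathcal U_u\quad\text{and}\quad(P_ud,\eta,\eta')\in\mathcal R_u .$$

At a leaf, $\mathcal R_u$ is given by (4).

At an inner node, let $\widehat{\mathcal R}$ consist of all $((m';m''),\eta,\eta')$ such that $(m',\eta,\tilde\eta)\in\mathcal R_{u'}$ and $(m'',\tilde\eta,\eta')\in\mathcal R_{u''}$ for some $\tilde\eta$. Let the columns of $B_u$ be a basis of $\{\hat m:(\hat m,0,0)\in\widehat{\mathcal R}\}$. Let $C_u$ complete them to a basis of the projection of $\widehat{\mathcal R}$ onto its first component. Then

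$$\mathcal R_u=\{(m,\eta,\eta'):(C_um,\eta,\eta')\in\widehat{\mathcal R}\}$$

has the required property.

Apply the rank-nullity theorem to the projection of $\widehat{\mathcal R}$ onto $(\eta,\eta')$. It gives $r_u\le\dim\eta+\dim\eta'$. This is at most $2r$, and it is zero at the root, where the property gives $\mathcal U_{\rm root}=L$. Each node requires a constant number of matrix computations of order $O(r)$. The total cost is $O(Nr^{5/2})$. □

For a positive diagonal matrix $W$, let $\ominus$ denote the orthogonal complement in the $W$-inner product. Define

$$\mathcal H_u=\mathcal U_u\ominus\mathcal K_u,\qquad \mathcal L_u=\mathcal K_u\ominus(\mathcal K_{u'}\oplus\mathcal K_{u''}),$$

with $\mathcal L_u=\{0\}$ at a leaf. These spaces depend only on the weights below $u$. Note that $\mathcal H_u=\mathbb R^u$ at a leaf, and $\mathcal H_{\rm root}=\{0\}$.

**Lemma 4.** *The following statements hold.*

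i) *$L$ is the $W$-orthogonal sum of the spaces $\mathcal L_u$.*

ii) *If $u\preceq t$, then $\mathcal H_t$ is $W$-orthogonal to $\mathcal L_u$.*

iii) *If $d\in\mathcal H_u+\mathcal L_u$ and $t\prec u$, then $d|_t\in\mathcal H_t$.*

*Proof.* The first item follows by induction from (9), and the second from $\mathcal L_u\subseteq\mathcal K_t$. In the third, $d$ lies in $\mathcal U_{u'}\oplus\mathcal U_{u''}$ and is $W$-orthogonal to $\mathcal K_{u'}\oplus\mathcal K_{u''}$. Since $W$ is diagonal, $d|_{u'}\in\mathcal H_{u'}$ and $d|_{u''}\in\mathcal H_{u''}$. Repeat this argument down the tree. □

## 3 The kernel function

We use

$$\psi(t)=t^{2p}+t^{-2p}-2,\qquad \tau=8n\sqrt{\bar\kappa},\qquad p=\lceil\log_2(\tau+2)\rceil. \tag{10}$$

Thus $p=O(\log(2n\bar\kappa))$ and $\ell\le p$. For fixed $\mu$ and any $z>0$, feasible or not, put

$$w_i=\frac{z_iz_{n+i}}\mu,\qquad h_i(z)=w_i^p+w_i^{-p},\qquad g_i(z)=w_i^p-w_i^{-p}.$$

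The proximity function and its derivatives are

$$\Psi(z)=\sum_{i=1}^n\psi(\sqrt{w_i})=\sum_{i=1}^n\big(h_i(z)-2\big),\qquad \frac{\partial\Psi}{\partial z_j}=\frac{p\,g_{i(j)}(z)}{z_j}.$$

Since $g_i^2=(h_i-2)(h_i+2)$, we have

$$0\le h_i-2\le|g_i|\le h_i. \tag{11}$$

Moreover, $w_i^{\pm p}\le\Psi(z)+2$. The choice of $p$ therefore gives, for every $i$,

$$\Psi(z)\le\tau\ \Rightarrow\ w_i\in[\tfrac12,2],\qquad \Psi(z)\le n4^p\ \Rightarrow\ w_i\in[\tfrac18,8]. \tag{12}$$

**Lemma 5.** *Let $a>0$ and $\zeta_j=p(z_j-a_j)/a_j$. If $|\zeta_i|,|\zeta_{n+i}|\le1/10$, then*

i) *$\big|\ln\frac{h_i(z)}{h_i(a)}\big|\le1.1(|\zeta_i|+|\zeta_{n+i}|)$, and in particular $h_i(z)\le\frac32h_i(a)$;*

ii) *$h_i(z)\le h_i(a)+g_i(a)(\zeta_i+\zeta_{n+i})+4h_i(a)(\zeta_i^2+\zeta_{n+i}^2)$.*

*Proof.* Put $\Delta=p\ln(1+\zeta_i/p)+p\ln(1+\zeta_{n+i}/p)$. Since $|\ln(1+t)-t|\le t^2$ for $|t|\le1/2$,

$$|\Delta-\zeta_i-\zeta_{n+i}|\le\zeta_i^2+\zeta_{n+i}^2,\qquad |\Delta|\le1.1(|\zeta_i|+|\zeta_{n+i}|)\le0.22 .$$

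With $w_i$ evaluated at $a$, we have $h_i(z)=w_i^pe^\Delta+w_i^{-p}e^{-\Delta}$. This gives the first item. The inequality $e^t\le1+t+t^2$ for $|t|\le1$ gives

$$h_i(z)\le h_i(a)+g_i(a)\Delta+h_i(a)\Delta^2 .$$

The second item follows from (11) and $\Delta^2\le3(\zeta_i^2+\zeta_{n+i}^2)$. □

The next lemma is the only place where the analysis of the algorithm uses the $P_*(\kappa)$ property. It bounds a vector $g$ in terms of its deviation from a scaled vector orthogonal to $L$. Pairs on which the relative deviation is small contribute nothing to the bound.

**Lemma 6.** *Let $a>0$ satisfy $w_i=a_ia_{n+i}/\mu\in[1/8,8]$ for all $i$. Let $g\in\mathbb R^n$, let $y$ satisfy $y^Td=0$ for all $d\in L$, and put $\rho_j=a_jy_j-g_{i(j)}$. Suppose that $I\subseteq J$ and that*

$$g_i\ne0,\qquad|\rho_i|,|\rho_{n+i}|\le\tfrac12|g_i|\qquad\text{for all }i\notin I .$$

*Then*

$$\|g\|^2\le2^{10}\,\bar\kappa\sum_{i\in I}(\rho_i^2+\rho_{n+i}^2).$$

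*Proof.* For $i\notin I$, put $\alpha_i=1+\rho_i/g_i$ and $\beta_i=1+\rho_{n+i}/g_i$. For $i\in I$, put $\alpha_i=\beta_i=1$. All these numbers lie in $[1/2,3/2]$. By Lemma 1, there is $d\in\mathbb R^{2n}$ such that $(\Delta x,\Delta s):=ad\in L$ and

$$\alpha_id_i+\beta_id_{n+i}=g_i\qquad(i\in J).$$

Let $\nu_i=w_i/(\alpha_i\beta_i)$. Then

$$\Delta x_i\Delta s_i/\mu=\nu_i(\alpha_id_i)(\beta_id_{n+i})\le\nu_ig_i^2/4 .$$

Hence Definition 1 yields

$$\sum_i\nu_i(\alpha_i^2d_i^2+\beta_i^2d_{n+i}^2)=\sum_i\nu_ig_i^2-\frac2\mu\Delta x^T\Delta s\le\bar\kappa\sum_i\nu_ig_i^2 .$$

We have $\nu_i\le32$ and $\nu_i\alpha_i^2,\nu_i\beta_i^2\ge1/24$. Therefore $\|d\|^2\le2^{10}\bar\kappa\|g\|^2$. Finally,

$$0=y^T(ad)=\|g\|^2+\sum_{i\in I}(\rho_id_i+\rho_{n+i}d_{n+i}),$$

and the Cauchy–Schwarz inequality completes the proof. □

## 4 The algorithm and its step size

An outer iteration halves $\mu$ and then performs *stages* until $\Psi(z)\le\tau$. A stage that starts with $\Psi_0=\Psi(z)>\tau$ uses the fixed parameters

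$$F=\frac{\Psi_0}{\sqrt{\bar\kappa nN}},\qquad\delta=\frac{\sqrt F}{2^{13}\ell^2}. \tag{13}$$

By (7) and (10), $F>4$.

In addition to $z$, a stage maintains a positive *anchor* $a$, a weight matrix $W$, and a vector $\xi_u\in\mathcal H_u$ for each node. The anchor need not be feasible. At a leaf, $\xi_u=(z-a)|_u$. The weights approximate

$$\widehat W_j=\frac{32p^2\,(h_{i(j)}(a)+F)}{a_j^2}. \tag{14}$$

We measure progress by

$$\mathcal E=\Psi(a)+\nabla\Psi(a)^T(z-a)+\frac12\sum_u\|\xi_u\|_W^2 . \tag{15}$$

Define

$$f=\nabla\Psi(a)+W\sum_u\xi_u,\qquad d_u=-\Pi_uW^{-1}f,\qquad\pi_u=\xi_u-\xi_{{\rm parent}(u)}|_u, \tag{16}$$

where $\Pi_u$ is the $W$-orthogonal projection onto $\mathcal L_u$, and $\pi_{\rm root}=0$.

There are two kinds of inner iteration.

**Move at $u$.** Put $d=\delta d_u/(\ell\|d_u\|_W)$. Replace $z$ by $z+d$, and replace $\xi_t$ by $\xi_t+d|_t$ for every $t\prec u$.

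**Reset at $u$.** Set $\xi_t=0$ for $u$ and all its ancestors $t$. If $u$ is a leaf, also set $a|_u=z|_u$ and apply the weight rule at $u$.

The *weight rule* is as follows. Let $\widehat W^{(\sigma)}$ denote the values (14) at this leaf after its $\sigma$-th reset in the stage, with $\sigma=0$ referring to the start of the stage. To *refresh* a coordinate $j$ means to set $W_j=\widehat W_j$. If $2^p$ divides $\sigma$, refresh the entire leaf. Otherwise, refresh $j$ if, for some $l\ge0$ such that $2^l$ divides $\sigma$,

$$\max\left\{\frac{\widehat W_j^{(\sigma)}}{\widehat W_j^{(\sigma-2^l)}},\ \frac{\widehat W_j^{(\sigma-2^l)}}{\widehat W_j^{(\sigma)}}\right\}>1+\frac1{4p}. \tag{17}$$

**Algorithm 1. Multilevel large-update IPM**

```
Input
  a staircase description of M, the parameter κ, an accuracy ε > 0,
  and (x⁰, s⁰, μ⁰) satisfying (6)
begin
  z := (x⁰, s⁰);  μ := μ⁰
  while 2nμ > ε do
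    μ := μ/2
    while Ψ(z) > τ do                                (one stage)
      set F and δ by (13);  a := z;  W := Ŵ;  ξ_u := 0 for all u
      repeat
        if ‖π_u‖_W > δ for some u, then reset at u
        else if ‖d_u‖_W > δ for some u, then move at u
      until neither case applies
    end
  end
end
```

Section 6 shows how to perform an inner iteration without writing down $z$ or the vectors $\xi_u$.

**Lemma 7.** *Throughout a stage:*

i) *$\frac12\widehat W_j\le W_j\le2\widehat W_j$ for all $j$;*

ii) *$\xi_u\in\mathcal H_u$ and $\|\xi_u\|_W\le\ell\delta$ for all $u$, and $\xi_u=(z-a)|_u$ at every leaf;*

iii) *$z$ is strictly feasible, $a>0$, and $\zeta=p(z-a)/a$ satisfies $\|\zeta|_u\|\le1/10$ at every leaf.*

*Proof.* All statements hold initially. We proceed by induction.

For i), suppose that the leaf containing $j$ has been reset $\sigma$ times, and that $j$ was last refreshed at reset $\sigma'\le\sigma$. Initialization counts as reset $0$. The interval $(\sigma',\sigma]$ contains no multiple of $2^p$. It is therefore a disjoint union of at most $2p$ intervals $(b-2^l,b]$ with $2^l$ dividing $b$. None of them triggered (17). Thus $W_j$ and $\widehat W_j$ differ by a factor at most $(1+1/(4p))^{2p}<2$.

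For ii), a reset sets some vectors $\xi_t$ to zero. Weights change only below nodes whose vectors have just been set to zero, so ii) is preserved. A move preserves the leaf identities, and it preserves membership in $\mathcal H_t$ by Lemma 4. By (16),

$$\xi_u=\sum_{t\succeq u}\pi_t|_u . \tag{18}$$

Before a move, all $\|\pi_t\|_W$ are at most $\delta$, and $\pi_{\rm root}=0$. Hence $\|\xi_u\|_W\le(\ell-1)\delta$. The move adds at most $\delta/\ell$ to this norm.

For iii), each move lies in $L$, and anchor coordinates are copied from positive iterates. By i) and (14),

$$W_j(z_j-a_j)^2\ge16\,(h_{i(j)}(a)+F)\,\zeta_j^2 . \tag{19}$$

Consequently, $\|\zeta|_u\|\le\ell\delta/(4\sqrt F)\le1/10$ at every leaf. In particular, $z>0$. □

**Lemma 8.** *Throughout a stage, $0\le\Psi(z)\le\mathcal E\le\Psi_0$. Each inner iteration decreases $\mathcal E$ by at least $\delta^2/(4\ell)$.*

*Proof.* For a leaf $u$, let $\Psi_u$ be the contribution of its pairs to $\Psi$. Lemma 5 and (19) imply

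$$\Psi_u(z)\le\Psi_u(a)+\nabla\Psi(a)^T\xi_u+\tfrac14\|\xi_u\|_W^2 . \tag{20}$$

Summing over the leaves gives $\Psi(z)\le\mathcal E$. Initially $\mathcal E=\Psi_0$.

Consider a reset at $u$. Setting $\xi_t$ to zero at an inner node decreases $\mathcal E$ by $\frac12\|\xi_t\|_W^2$. At a leaf, (20) shows that the decrease is at least $\frac14\|\xi_u\|_W^2$. The subsequent change of weights does not affect $\mathcal E$. In terms of the quantities before the reset, the total decrease is thus at least

$$\tfrac14\big(\|\xi_u\|_W^2+\|\xi_{{\rm parent}(u)}\|_W^2\big)\ge\tfrac18\|\pi_u\|_W^2\ge\frac{\delta^2}{4\ell}.$$

Now consider a move $d$ at $u$. If $t$ is not a proper descendant of $u$, then $\xi_t^TWd=0$, either by Lemma 4 or because the supports are disjoint. Nodes on the same level have disjoint supports. Hence the change in $\mathcal E$ is

$$f^Td+\frac12\sum_{t\prec u}\|d|_t\|_W^2\le-\frac\delta\ell\|d_u\|_W+\frac\ell2\cdot\frac{\delta^2}{\ell^2}\le-\frac{\delta^2}{2\ell}.\qquad\square$$

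## 5 Iteration complexity

Lemma 8 and (13) show that a stage ends after at most

$$T=\frac{4\ell\Psi_0}{\delta^2}=2^{28}\ell^5\sqrt{\bar\kappa nN} \tag{21}$$

inner iterations. We next show that it cannot end before making substantial progress.

**Lemma 9.** *If $\tau<\Psi_0\le n4^p$, then $\Psi(z)\le\Psi_0/2$ at the end of the stage.*

*Proof.* Each pair of anchor coordinates was copied from an iterate of this stage. By Lemma 8 and (12), $a_ia_{n+i}/\mu\in[1/8,8]$ for all $i$. Below, $g_i$ and $h_i$ are evaluated at the final anchor.

Put $\chi=\sum_u(\xi_u+d_u)$ and

$$y=\frac1p\big(\nabla\Psi(a)+W\chi\big)=\frac1p\Big(f+W\sum_ud_u\Big).$$

By the first item of Lemma 4, $y^Td=0$ for all $d\in L$.

The stopping rule and (18) give $\|\xi_u+d_u\|_W\le\ell\delta$. Each coordinate lies below $\ell$ nodes, and the $2^l$ nodes at depth $l$ have disjoint supports. Therefore

$$W_j\chi_j^2\le\ell^4\delta^2=2^{-26}F \tag{22}$$

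and

$$\|\chi\|_W^2\le\Big(\ell\delta\sum_{l=0}^{\ell-1}2^{l/2}\Big)^2\le16N\ell^2\delta^2\le2^{-24}NF . \tag{23}$$

The numbers $\rho_j=a_jy_j-g_{i(j)}=a_jW_j\chi_j/p$ satisfy

$$\rho_j^2\le64\,(h_{i(j)}+F)\,W_j\chi_j^2$$

by (14) and Lemma 7.

Let $I=\{i:h_i<F\}$. If $i\notin I$, then $h_i\ge F>4$, so $|g_i|\ge h_i/2$ by (11). By (22), both coordinates of this pair satisfy

$$\rho_j^2\le2^{-19}h_i^2\le g_i^2/4 .$$

Thus Lemma 6 applies. Together with (23), it gives

$$\|g\|^2\le2^{10}\bar\kappa\cdot128F\cdot2^{-24}NF=2^{-7}\,\Psi_0^2/n .$$

Hence $\Psi(a)\le\sqrt n\,\|g\|\le\Psi_0/8$. Finally, the first item of Lemma 5 and $n\le\Psi_0/8$ yield

$$\Psi(z)\le\tfrac32\Psi(a)+n\le\Psi_0/2 .\qquad\square$$

**Theorem 1.** *Let $M$ be a $P_*(\kappa)$-matrix given by a staircase description of width $r$. Suppose that (6) holds and $0<\epsilon\le n\mu^0$. Then Algorithm 1 returns a strictly feasible point with $x^Ts\le\epsilon$ after*

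$$O\Big(\sqrt{1+2\kappa}\;\frac n{\sqrt r}\;\ell^5p\,\log\frac{2n\mu^0}\epsilon\Big)$$

*inner iterations, where $\ell=O(\log(2n/r))$ and $p=O(\log(2n\bar\kappa))$.*

*Proof.* Suppose that all $w_i$ lie in $[1/2,2]$ before an update of $\mu$, as they do initially. After the update they lie in $[1,4]$, so $\Psi(z)\le n4^p$. By Lemma 9, at most $2p$ stages restore $\Psi(z)\le\tau$. By (12), all $w_i$ then lie in $[1/2,2]$ again.

There are $\lceil\log_2(2n\mu^0/\epsilon)\rceil$ outer iterations, and at the end $x^Ts\le2n\mu\le\epsilon$. The bound follows from (7) and (21). □

Taking $r=n$ gives the direct counterpart of (2). In this case an inner iteration requires only one weighted least-squares projection onto $L$.

**Corollary 1.** *For an arbitrary $P_*(\kappa)$-matrix, a starting point satisfying (6), and $0<\epsilon\le n\mu^0$, Algorithm 1 with $r=n$ takes*

$$O\Big(\sqrt{(1+2\kappa)n}\;\log\big(2n(1+2\kappa)\big)\log\frac{2n\mu^0}\epsilon\Big)$$

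*inner iterations.*

## 6 Arithmetic complexity

A smaller width increases the iteration bound in Theorem 1, but it makes the iterations much cheaper. We show that their amortized cost is $\widetilde O(r^2)$.

The map $P_u$ identifies $\mathcal H_u$ with $\mathbb R^{r_u}$. Let $G_u$ be the positive definite matrix of the $W$-inner product in these coordinates. At a leaf, it is the corresponding block of $W$. At an inner node, put

$$\widehat G_u=\operatorname{diag}(G_{u'},G_{u''}),\qquad Q_u=B_u(B_u^T\widehat G_uB_u)^{-1}B_u^T,\qquad E_u=(I-Q_u\widehat G_u)C_u . \tag{24}$$

Here $I$ is the identity matrix, and $Q_u=0$ if $B_u$ has no columns.

Use the coordinates of $\mathcal H_{u'}\oplus\mathcal H_{u''}$. By (8), the space $\mathcal H_u\oplus\mathcal L_u$ is the range of $(C_u\ B_u)$, and $\mathcal L_u$ is the range of $B_u$. The vector $\xi\in\mathcal H_u$ with $P_u\xi=m$ therefore has coordinates $E_um$. It follows that

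$$G_u=E_u^T\widehat G_uE_u . \tag{25}$$

We store these matrices, together with $a$, $W$ and the vectors $\bar\pi_u=P_u\pi_u$. By Lemma 4, $\pi_u\in\mathcal H_u$. Thus the stored data determine all $\xi_u$ through (18), and they also determine $z=a+\sum_u\pi_u$.

**Lemma 10.** *Apart from updating the matrices (24) and (25), selecting and performing an inner iteration costs $O(\ell r^2+pr)$ operations. Initializing a stage and recovering its final point cost $O(Nr^{5/2}+pn)$ operations.*

*Proof.* Let $\ell_t$ be the number of levels in the subtree rooted at $t$. By (18), $\sum_t\xi_t=\sum_t\ell_t\pi_t$. Let $\phi_u\in\mathbb R^{r_u}$ represent, in the coordinates of $\mathcal H_u$, the functional

$$\xi\ \mapsto\ \Big(\nabla\Psi(a)+W\sum_{t\preceq u}\ell_t\pi_t\Big)^T\xi .$$

Writing $\hat\phi_u=(\phi_{u'};\phi_{u''})$, we have

$$\phi_u=\begin{cases}P_u\big(\nabla\Psi(a)|_u\big)+G_u\bar\pi_u,&u\text{ a leaf},\\[2pt] E_u^T\hat\phi_u+\ell_uG_u\bar\pi_u,&u\text{ an inner node}.\end{cases} \tag{26}$$

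The vectors $\pi_t$ with $t\succeq u$ are $W$-orthogonal to $\mathcal L_u$. At an inner node, $d_u$ therefore has coordinates $-Q_u\hat\phi_u$ in $\mathcal H_{u'}\oplus\mathcal H_{u''}$. The norms tested by the algorithm are

$$\|d_u\|_W^2=\hat\phi_u^TQ_u\hat\phi_u,\qquad\|\pi_u\|_W^2=\bar\pi_u^TG_u\bar\pi_u . \tag{27}$$

We maintain (26) and (27), as well as two lists containing the nodes at which the respective norms exceed $\delta$.

A move $d$ at $u$ adds $d|_{u'}$ to $\pi_{u'}$ and $d|_{u''}$ to $\pi_{u''}$. It changes no other $\pi_t$.

To reset at $u$, visit the nodes $t$ on the path from the root to $u$, in that order. If $t$ is an inner node, add $E_t\bar\pi_t$ to $(\bar\pi_{t'};\bar\pi_{t''})$. If $t$ is a leaf, add $\pi_t$ to $a$. In either case, then set $\bar\pi_t=0$. By (18), this sets exactly the required vectors $\xi_t$ to zero and preserves $z$.

At a leaf, computing the new gradient and applying the weight rule cost $O(pr)$. For the rule, it suffices to keep, for each $l<p$, the values (14) from the latest reset whose number is divisible by $2^l$.

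After either kind of iteration, (26) and (27) change only on the path to $u$ and at children of its nodes. We recompute them upward at a cost of $O(r^2)$ per node.

Initialization is one upward pass using (24)–(27). The final point is recovered by one downward pass. □

**Lemma 11.** *If $m\ge1$ weights change at one leaf, then all matrices (24) and (25) can be updated in $O(\ell r^2\sqrt m)$ operations.*

*Proof.* Only the leaf and its ancestors are affected. Suppose that, at an ancestor, $\widehat G^+=\widehat G+V_1V_2^T$, where $V_1,V_2$ have $m$ columns. We omit the node index. Since

$$\det(I+V_2^TQV_1)=\frac{\det(B^T\widehat G^+B)}{\det(B^T\widehat GB)}>0,$$

the matrix $Y=(I+V_2^TQV_1)^{-1}$ exists. We claim that

$$Q^+=Q-QV_1YV_2^TQ,\qquad E^+=E-QV_1YV_2^TE,\qquad G^+=G+(E^TV_1Y)(E^TV_2)^T .$$

The first formula is the Woodbury identity, and it implies $Q^+V_1=QV_1Y$.

The columns of $C-E$ lie in the range of $B$, and $B^T\widehat GE=0$. Hence

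$$E^+=(I-Q^+\widehat G^+)E=E-Q^+V_1V_2^TE,$$

which is the second formula.

Finally, the columns of $E^+-E$ lie in the range of $B$, and $B^T\widehat G^+E^+=0$. Thus

$$G^+=E^T\widehat G^+E^+=G+E^TV_1V_2^TE^+=G+E^TV_1YV_2^TE .$$

The change passed to the parent again has a factorization with $m$ columns. Since $m\le2r$, splitting the matrices into blocks of order $m$ gives a cost of $O((r/m)^2m^{5/2})=O(r^2\sqrt m)$ per ancestor. □

**Lemma 12.** *Suppose that a leaf is reset $T'$ times in a stage, and that $m_\sigma$ coordinates are refreshed at its $\sigma$-th reset. Then*

$$\sum_{\sigma=1}^{T'}\sqrt{m_\sigma}\le8p(p+1)T' .$$

*Proof.* By (14) and Lemma 5, a reset changes $\ln\widehat W_j$ by at most $4(|\zeta_i|+|\zeta_{n+i}|)$, where $i=i(j)$. By Lemma 7, the vector of these changes has Euclidean norm at most $8\|\zeta|_u\|\le1$. Over $2^l$ resets, the total change has norm at most $2^l$.

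Since $\ln(1+1/(4p))\ge1/(8p)$, at most $(8p\,2^l)^2$ coordinates satisfy (17) for a given $l$. Therefore

$$\sqrt{m_\sigma}\le\sum_{0\le l\le p,\ \ 2^l\mid\sigma}8p\,2^l .$$

This also holds for a full refresh, because $m_\sigma\le2r\le2^p$. Each $l$ occurs for at most $T'/2^l$ values of $\sigma$, and summation proves the claim. □

We can now prove the main result.

**Theorem 2.** *Let $M$ be a $P_*(\kappa)$-matrix given by a staircase description of width $r$. Suppose that (6) holds and $0<\epsilon\le n\mu^0$. Then Algorithm 1 deterministically computes $x,s>0$ with $s=Mx+q$ and $x^Ts\le\epsilon$ in*

$$O\Big(\sqrt{1+2\kappa}\;n\,r^{3/2}\,\log^9\big(2n(1+2\kappa)\big)\,\log\frac{2n\mu^0}\epsilon\Big)$$

*arithmetic operations. With classical matrix multiplication, the bound holds with $r^2$ in place of $r^{3/2}$.*

*Proof.* A stage has at most $T=O(\ell^5n\sqrt{\bar\kappa/r})$ inner iterations. By Lemmas 10–12 and $\ell\le p$, its cost is

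$$O\big(T\ell p^2r^2+Nr^{5/2}+pn\big)=O\big(\sqrt{\bar\kappa}\,nr^{3/2}p^8\big).$$

The proof of Theorem 1 shows that there are $O(p\log(2n\mu^0/\epsilon))$ stages. The preprocessing in Lemma 3 is within the resulting bound.

All matrix computations have order $O(r)$. Using cubic algorithms therefore multiplies the cost by at most $O(\sqrt r)$. □

**Corollary 2.** *Let $M=M_0+UV^T$ be a $P_*(\kappa)$-matrix given as in Lemma 2. If (6) holds and $0<\epsilon\le n\mu^0$, then a strictly feasible point with $x^Ts\le\epsilon$ can be computed deterministically in*

$$\widetilde O\Big(\sqrt{1+2\kappa}\;n\,k^{3/2}\log\frac{2n\mu^0}\epsilon\Big)$$

*operations.*

The artificial problem of Kojima et al. [15] preserves both $\kappa$ and the order of the width. This gives a version that requires no interior point.

**Corollary 3.** *Let $M$ be a $P_*(\kappa)$-matrix given by a staircase description of width $r$. Suppose that we know $R\ge1$ such that (1) has a solution with $\|x^*\|_\infty\le R$, and that the vector $M\mathbf e$ is given. Put $\gamma=1+2\|RM\mathbf e+q\|_\infty$. For $0<\epsilon\le1$, one can compute $x,s>0$ with*

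$$x^Ts\le\epsilon,\qquad\|s-Mx-q\|_1\le\epsilon$$

*in $\widetilde O\big(\sqrt{1+2\kappa}\,nr^{3/2}\log(2R\gamma/\epsilon)\big)$ operations.*

*Proof.* Consider the LCP in $X=(x,\tilde x)$ and $S=(s,\tilde s)$ with equations

$$s=Mx+\tilde x+q,\qquad\tilde s=2R\mathbf e-x .$$

For a homogeneous direction,

$$\Delta x_i\Delta s_i+\Delta\tilde x_i\Delta\tilde s_i=\Delta x_i(M\Delta x)_i .$$

Since the positive part is subadditive, the enlarged matrix is $P_*(\kappa)$. Putting each new pair in the block of its original pair gives a description of width $2r$.

The point $x=R\mathbf e$, $\tilde x=\gamma\mathbf e$ satisfies (6) with $\mu^0=R\gamma$. Apply Theorem 2 with accuracy $\epsilon/(1+4\kappa)$.

The enlarged problem has a solution with $X^*=(x^*,0)$ and $\tilde s^*\ge R\mathbf e$. Each product $(X_i-X_i^*)(S_i-S_i^*)$ is at most $X_iS_i$. Hence Definition 1 gives

$$X^TS-X^TS^*-S^TX^*\ge-4\kappa X^TS .$$

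Thus $R\|\tilde x\|_1\le X^TS^*\le(1+4\kappa)X^TS\le\epsilon$. Since $\tilde x=s-Mx-q$, the result follows. □

**Remark 1.** The value of $\kappa$ need not be known for Theorem 2. Run Algorithm 1 with the estimates $\bar\kappa=1,4,16,\dots$, abandoning a run whenever a stage fails to halve $\Psi$. The cost bound for a stage does not use the $P_*(\kappa)$ property, and every completed run has a valid output. By Lemma 9, a run with a valid estimate is never abandoned. The cost bounds grow geometrically, so their sum has the order stated in Theorem 2.

## 7 Concluding remarks

We have given a deterministic large-update method for $P_*(\kappa)$-LCPs. From a point satisfying (6), it needs $\widetilde O(\sqrt{1+2\kappa}\,nr^{3/2})$ arithmetic operations per halving of $\mu$ on a staircase description of width $r$. For bounded width, this is nearly linear in $n\sqrt{1+2\kappa}$. Without structural assumptions, it replaces the factor $(1+2\kappa)\log n$ in the iteration bound of [8] by $\sqrt{1+2\kappa}\log(2n(1+2\kappa))$.

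The exponent $1/2$ of the handicap is the same as in [19], and for dense LO the method of [13] is faster than ours. We have not analyzed bit complexity or carried out numerical experiments. The constants and logarithmic factors were chosen to keep the proofs short. It would be interesting to replace $r^{3/2}$ by $r^{\omega-1}$, which would match the cost of $\widetilde O(\sqrt{1+2\kappa})$ fast structured factorizations.
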